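\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\avg}[1]{\langle #1\rangle}

\title{Ising Model Selection by the Lasso:\\ An Elementary Proof of the Typical Sample Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Meng, Obuchi and Kabashima used the replica method to predict that $\ell_1$-regularized linear regression ($\ell_1$-LinR) selects the neighborhood of a spin from $c(\lambda,K_0)\log N/\lambda^2$ samples, for an explicit constant $c$, when the Ising model is paramagnetic and its graph is random regular. We give a short proof of this prediction, with the same constant and for every admissible regularization parameter $\lambda$. The proof counts paths in the high-temperature expansion, conditions on the samples of the spin and its neighbors, and applies a Chernoff bound. It covers the whole paramagnetic phase, both for couplings of one sign and for random signs. It also yields a slightly smaller constant, which we show to be the exact threshold.
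\end{abstract}

\section{Introduction}

A basic task in the study of graphical models is to learn from samples which variables interact. For an Ising model with $N$ spins and bounded degree, $\mathcal O(\log N)$ samples are enough, under suitable assumptions, for $\ell_1$-regularized logistic regression \cite{RWL} and for interaction screening \cite{VMLC}. This order cannot be improved \cite{SW}.

Meng, Obuchi and Kabashima \cite{MOK21} studied a cheaper method, $\ell_1$-LinR, which regresses one spin on all the others with the Lasso \cite{Tib}. They considered random regular (RR) graphs of degree $d$ with coupling strength $K_0$ in the paramagnetic phase. Write $t=\tanh K_0$. Their main result is that, for $0<\lambda<t$, the estimator is model selection consistent once the number of samples satisfies
\begin{equation}\label{eq:MOK}
M>\frac{c(\lambda,K_0)\log N}{\lambda^2},\qquad
c(\lambda,K_0)=\frac{2\,(1-t^2+d\lambda^2)}{1+(d-1)t^2}.
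\end{equation}
The derivation is non-rigorous. It uses replica symmetry, an ansatz on the form of the estimator, a Haar ansatz on the eigenvectors of the covariance matrix, and a perturbative solution of ten coupled equations. In this paper we prove the result directly.

\subsection{Contributions}

First, we prove that \eqref{eq:MOK} suffices (Theorem~\ref{thm:main}). The argument has two parts. A count of paths shows that, given the neighbors of the center spin, every other spin has a conditional mean close to a multiple of a single neighbor, and that only boundedly many of the multipliers are appreciable (Lemma~\ref{lem:cavity}). After conditioning, each optimality condition of the Lasso concerns a sum of independent signs with fixed weights, so a Chernoff bound applies (Proposition~\ref{prop:finite}). The whole proof is in Sections~\ref{sec:setup} and~\ref{sec:analysis}. The only results it quotes are Hoeffding's inequality and the fact that the configuration model is simple with probability bounded away from zero.

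Second, the proof gives a threshold $\log N/I$, where $I$ is an explicit large deviation rate. This is strictly below \eqref{eq:MOK}, and we show that it is exact (Theorem~\ref{thm:converse}).

Third, we determine how far the statement extends. As in \cite{MOK21}, consistency refers to the precision and recall at a given spin, so that almost all neighborhoods are recovered. We show that \eqref{eq:MOK} does not in general give all $N$ neighborhoods at once, and that the conclusion fails for an ordered ferromagnet. These complements are proved in the appendices and are not used for Theorem~\ref{thm:main}.

\subsection{Related works}

The closest work is the sequel \cite{MOK23} by the same authors. For uniform couplings with $(d-1)t<1$, it obtains the whole signed edge set when
\[
\lambda\le \frac{t(1-t^2)}{6\sqrt d\,(1+(d-1)t^2)},\qquad
M\ge\max\Big\{C d^3,\ \frac{64(1+t)^2}{(1-t)^2\lambda^2}\Big\}\log N .
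\]
Following \cite{RWL}, it first analyzes a fixed design under eigenvalue and incoherence conditions. It then transfers these conditions to the sample covariance matrix from the population one, whose entries are given their tree values. That result asks for all neighborhoods at once, but it reaches neither the constant nor the range of $\lambda$ in \eqref{eq:MOK}. We know of no earlier proof of \eqref{eq:MOK}. Our argument needs no transfer stage, and the only matrix it inverts is the $d\times d$ Gram matrix of the neighbors.

The tools we use are classical. Solving the Lasso on the true support and then checking the other coordinates is the primal-dual witness method \cite{MB,ZY,Wai}. Conditioning on the active variables is the way Gaussian designs are handled in \cite{MB,Wai}. A population version of this check appears as an informal explanation in \cite[Sec.~4]{MOK21}. The high-temperature expansion is due to van der Waerden \cite{vdW}, and the bound of correlations by self-avoiding paths is due to Fisher \cite{Fis}. For random couplings we borrow from Aizenman, Lebowitz and Ruelle \cite{ALR} the orthogonality of the terms of the expansion and the separate treatment of short cycles. See \cite{GT} for another approach to diluted spin glasses at high temperature.

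\section{Background and Problem Setup}\label{sec:setup}

\subsection{Ising model}

Fix $d\ge2$ and $K_0>0$. Let $G$ be a uniformly random simple $d$-regular graph on $\{0,\dots,N-1\}$, with $dN$ even. Each edge $uv$ carries a coupling $J^*_{uv}=K_0\sigma_{uv}$ with $\sigma_{uv}=\pm1$, and all other couplings are zero. The law of $s\in\{\pm1\}^N$ is
\[
P(s)\ \propto\ \exp\Big(\sum_{uv\in E(G)}J^*_{uv}s_us_v\Big)\ \propto\ \prod_{uv\in E(G)}(1+t\sigma_{uv}s_us_v).
\]
The computation in \cite{MOK21} takes couplings of one sign, while its experiments take random signs. The two models have different paramagnetic phases, and we treat both:
\begin{itemize}
\item[(P1)] $(d-1)t<1$, and the signs are arbitrary, for instance all positive;
\item[(P2)] $(d-1)t^2<1$, and the signs are i.i.d.\ uniform and independent of $G$.
\end{itemize}
Put $p=1$ under (P1) and $p=2$ under (P2), so that $\rho=(d-1)t^p<1$ in both cases. Limits are taken as $N\to\infty$. We write $O_P(1)$ for a quantity that is bounded in probability, and $C$ for constants independent of $N$ and $M$.

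We need one fact about $G$. If $X_\ell$ is its number of cycles of length $\ell$, then
\begin{equation}\label{eq:cycles}
\E X_\ell\le C(d-1)^\ell\qquad\text{for all }\ell\text{ and }N.
\end{equation}
Indeed, in the configuration model the mean is $\frac{(d-1)^\ell}{2\ell}\prod_{i=0}^{\ell-1}\frac{d(N-i)}{dN-2i-1}$, and the product is at most $\prod_{m=1}^{\ell}\frac{2m}{2m-1}\le2\ell$. The graph $G$ is the configuration model conditioned on being simple, an event whose probability tends to $e^{-(d^2-1)/4}>0$ \cite{Bol}.

\subsection{Neighborhood selection with $\ell_1$-LinR}

Let $s^1,\dots,s^M$ be i.i.d.\ samples from $P$. At spin $0$, the $\ell_1$-LinR estimator $\hat J$ minimizes
\[
F(J)=\frac1{2M}\sum_{\mu=1}^M\Big(s_0^\mu-\sum_{k\ne0}J_ks_k^\mu\Big)^2+\lambda\sum_{k\neq0}|J_k| .
\]
Its support is the estimated neighborhood. Let $\Psi$ be the true set of neighbors of $0$, and let $\bar\Psi$ be the set of the remaining vertices other than $0$. In \cite{MOK21}, consistency means that the precision and the recall of this estimate of $\Psi$ tend to one. Both are equal to one on the following event.

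\begin{definition}
Selection \emph{succeeds} at spin $0$ if $F$ has a unique minimizer $\hat J$ and $\operatorname{sign}\hat J_k=\operatorname{sign}J^*_{0k}$ for every $k\ne0$.
\end{definition}

\section{Probabilistic Analysis}\label{sec:analysis}

\subsection{Problem formulation}

Replacing $s_j$ by $\sigma_{0j}s_j$ for $j\in\Psi$ preserves (P1), (P2) and the event of success. We may therefore assume that the $d$ couplings at spin $0$ are positive. Fix $0<\lambda<t$.

All constants come from the Ising model on an isolated star,
\[
\pi(s_0,s_\Psi)=2^{-d-1}\prod_{j\in\Psi}(1+ts_0s_j).
\]
Here $\E_\pi s_0s_j=t$, and $\E_\pi s_js_{j'}=t^2$ for $j\ne j'$. Define
\[
\bar J=\frac{t-\lambda}{1+(d-1)t^2}\in(0,1),\qquad r=s_0-\bar J\sum_{j\in\Psi}s_j .
\]
Then $\E_\pi[rs_j]=\lambda$ for each $j\in\Psi$, and hence
\[
\Delta:=\E_\pi r^2=\E_\pi[rs_0]-d\bar J\lambda=1-d\bar J(t+\lambda)=\tfrac12\,c(\lambda,K_0).
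\]
Let
\[
\Lambda(\theta)=\E_\pi\log\cosh(\theta r),\qquad I=\max_{\theta\ge0}\{\theta\lambda-\Lambda(\theta)\}.
\]
The function $\Lambda$ is strictly convex, with $\Lambda'(0)=0$ and $\Lambda'(\infty)=\E_\pi|r|$. Moreover $\E_\pi|r|>\E_\pi[rs_j]=\lambda$, because $rs_j<0$ when all neighbors disagree with $s_0$. So the maximum is attained at the point $\theta_*>0$ where $\Lambda'(\theta_*)=\lambda$. Taking $\theta=\lambda/\Delta$ and using $\log\cosh u<u^2/2$ for $u\neq0$ gives
\begin{equation}\label{eq:compare}
I>\frac{\lambda^2}{2\Delta}=\frac{\lambda^2}{c(\lambda,K_0)} .
\end{equation}

\begin{theorem}\label{thm:main}
Assume (P1) or (P2), and let $0<\lambda<\tanh K_0$. Suppose that \eqref{eq:MOK} holds or, more generally, that $\liminf MI/\log N>1$. Then selection succeeds at spin $0$ with probability tending to one, and $\max_{j\in\Psi}|\hat J_j-\bar J|\to0$ in probability. Consequently, the fraction of spins at which selection succeeds tends to one in probability.
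\end{theorem}

The probability is over the graph, the signs and the samples. By Markov's inequality, the conclusion also holds conditionally on a typical graph with typical signs.

\subsection{Cavity computation of the conditional means}

Let $H$ be $G$ with vertex $0$ removed, and let $\avg{\cdot}$ denote the average in the Ising model on $H$. Write $s_A=\prod_{v\in A}s_v$. For $k\in\bar\Psi$, let $j(k)$ be a vertex of $\Psi$ nearest to $k$ in $H$, with ties broken by label, and put
\[
a_k=\avg{s_ks_{j(k)}}.
\]
Given all the other spins, $s_k$ has a mean of absolute value at most $\kappa=\tanh(dK_0)<1$. Hence $|a_k|\le\kappa$. Let $\varepsilon$ be the smallest number such that, for all values of $(s_0,s_\Psi)$ and all $k\in\bar\Psi$,
\begin{equation}\label{eq:eps}
|P(s_0,s_\Psi)-\pi(s_0,s_\Psi)|\le\varepsilon,\qquad
\big|\E_P[s_k\mid s_0,s_\Psi]-a_ks_{j(k)}\big|\le\varepsilon .
\end{equation}
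The numbers $a_k$ and $\varepsilon$ depend only on the couplings.

\begin{lemma}\label{lem:cavity}
Under (P1) or (P2), $\sum_k a_k^2=O_P(1)$ and $\varepsilon\to0$ in probability.
\end{lemma}

\begin{proof}
For an edge set $\Gamma$, let $\partial\Gamma$ be its set of vertices of odd degree, and let $\sigma_\Gamma=\prod_{e\in\Gamma}\sigma_e$. Expanding the product and averaging over uniform spins gives $\avg{s_A}=Z_A/Z_\emptyset$, where
\begin{equation}\label{eq:HT}
Z_A=Z_A(H)=\E_{s\text{ uniform}}\Big[s_A\prod_{uv\in E(H)}(1+t\sigma_{uv}s_us_v)\Big]
=\sum_{\Gamma\subseteq E(H):\ \partial\Gamma=A}t^{|\Gamma|}\sigma_\Gamma .
\end{equation}
For any family $\mathcal F$ of edge sets determined by $G$,
\begin{equation}\label{eq:Lp}
\E\Big[\,\Big|\sum_{\Gamma\in\mathcal F}t^{|\Gamma|}\sigma_\Gamma\Big|^p\ \Big|\ G\Big]\le\sum_{\Gamma\in\mathcal F}t^{p|\Gamma|}.
\end{equation}
This is the triangle inequality under (P1), and orthonormality of the $\sigma_\Gamma$ under (P2).

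Every $\Gamma$ is an edge-disjoint union of cycles and of self-avoiding paths whose endpoints pair up $\partial\Gamma$. To see this, remove paths between odd vertices until none is left, and then remove cycles. Let $U_n=\sum_{\ell>n}X_\ell t^{p\ell}$. By \eqref{eq:cycles}, $\E U_n\le C\rho^n$. Give each edge the weight $t^p$, and multiply weights over edges. Then all collections of cycles longer than $n$, including the empty one, have total weight at most $e^{U_n}$. In particular, all collections of cycles have total weight at most $W=e^{U_0}=O_P(1)$.

\medskip\noindent\emph{Step 1: $1/Z_\emptyset=O_P(1)$.}
Delete one edge from each cycle of $H$ of length at most $n$, and call the result $H'$. The number $Y$ of deleted edges is $O_P(1)$ for fixed $n$, by \eqref{eq:cycles}. Each factor in the product in \eqref{eq:HT} is at least $1-t$, so
\[
Z_\emptyset(H)\ge(1-t)^{Y}Z_\emptyset(H').
\]
By \eqref{eq:Lp}, $\E[\,|Z_\emptyset(H')-1|^p\mid G]\le e^{U_n}-1$. Therefore
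\[
\Prob\big(Z_\emptyset(H')<\tfrac12\big)\le\E\min\{1,4(e^{U_n}-1)\}\le8\,\E U_n\le C\rho^n .
\]
Since $n$ is arbitrary, the claim follows.

\medskip\noindent\emph{Step 2: counting paths.}
Let $\mathcal A$ be the family of nonempty vertex sets of $H$ with at most one vertex outside $\Psi$. Let $\mathcal A'$ be $\mathcal A$ with the pairs $\{k,j(k)\}$ removed. If $\partial\Gamma\in\mathcal A$, every path in the decomposition of $\Gamma$ has an endpoint in $\Psi$. So $\Gamma$ is specified by a collection of cycles and by one path, possibly of length zero, from each $j\in\Psi$. At most $(d-1)^\ell$ paths of length $\ell$ start at $j$ in $H$, so the paths from $j$ have total weight at most $\sum_\ell\rho^\ell=(1-\rho)^{-1}$.

Let $2L$ be the least distance in $H$ between two distinct vertices of $\Psi$. If $\partial\Gamma\in\mathcal A'$, one of the paths has length at least $L$. Indeed, either some path joins two vertices of $\Psi$, or $\partial\Gamma=\{k,j\}$ with $j\ne j(k)$. In the second case $2L\le\operatorname{dist}(j,k)+\operatorname{dist}(k,j(k))\le2\operatorname{dist}(j,k)$. Thus \eqref{eq:Lp} gives
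\begin{equation}\label{eq:paths}
\sum_{A\in\mathcal A}\E\big[|Z_A|^p\mid G\big]\le\frac{W}{(1-\rho)^d},\qquad
\sum_{A\in\mathcal A'}\E\big[|Z_A|^p\mid G\big]\le\frac{d\rho^LW}{(1-\rho)^d}.
\end{equation}
The shortest cycle of $G$ through $0$ has length $2L+2$. By \eqref{eq:cycles} and symmetry, the expected number of $\ell$-cycles through $0$ is at most $C\ell(d-1)^\ell/N$. So $L\to\infty$ in probability. Markov's inequality, Step~1 and $|\avg{s_A}|\le1$ now yield
\[
\sum_ka_k^2\le\sum_{A\in\mathcal A}|\avg{s_A}|^p=O_P(1),\qquad
\varepsilon':=\max_{A\in\mathcal A'}|\avg{s_A}|\to0\ \text{ in probability}.
\]

\medskip\noindent\emph{Step 3: restoring spin $0$.}
The edges at $0$ contribute only the factor $\pi(s_0,s_\Psi)$ to $P$. Also $\mathbf 1\{s_\Psi=\tau\}=2^{-d}\sum_{A\subseteq\Psi}s_A\tau_A$. Hence, for $B\subseteq\bar\Psi$,
\begin{equation}\label{eq:inversion}
P(s_0,s_\Psi=\tau)\propto\pi(s_0,\tau)\sum_{A\subseteq\Psi}\avg{s_A}\tau_A,\qquad
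\E_P[s_B\mid s_0,s_\Psi=\tau]=\frac{\sum_{A\subseteq\Psi}\avg{s_{A\cup B}}\tau_A}{\sum_{A\subseteq\Psi}\avg{s_A}\tau_A}.
\end{equation}
The sum $\sum_A\avg{s_A}\tau_A$ is within $2^d\varepsilon'$ of $1$. For $B=\{k\}$, the numerator is within $2^d\varepsilon'$ of $a_k\tau_{j(k)}$. So $\varepsilon\le C\varepsilon'$.
\end{proof}

\subsection{Non-asymptotic result for fixed couplings}

We use Hoeffding's inequality \cite{Hoe} in the following form. An average of $M$ independent variables bounded by $b$ in absolute value deviates from its mean by $u$ or more with probability at most $2e^{-Mu^2/(2b^2)}$.

\begin{proposition}\label{prop:finite}
Let $0<\delta<\min\{\bar J,1-\bar J\}$. There are $\varepsilon_0,\gamma,C>0$, depending only on $d,K_0,\lambda,\delta$, with the following property. For fixed couplings with $\varepsilon\le\varepsilon_0$, selection succeeds at spin $0$ and $\max_{j\in\Psi}|\hat J_j-\bar J|\le\delta$, except with probability at most
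\begin{equation}\label{eq:finite}
C\Big(1+\sum_ka_k^2\Big)e^{-\gamma M}+2Ne^{-(I-3\delta)M}.
\end{equation}
\end{proposition}

\begin{proof}
\emph{Step 1: the active set.}
For a vector $\tilde J$ supported on $\Psi$, put
\[
r^\mu=s_0^\mu-\sum_{j\in\Psi}\tilde J_js_j^\mu,\qquad g_k=\frac1M\sum_{\mu}r^\mu s_k^\mu\quad(k\ne0).
\]
Choose $\tilde J$ to solve the $d$ linear equations $g_j=\lambda$, $j\in\Psi$. Their coefficients are linear in the empirical law $\hat\pi$ of $(s_0,s_\Psi)$. At $\hat\pi=\pi$, their matrix is $(1-t^2)\mathrm{Id}+t^2\mathbf 1\mathbf 1^{T}$, which is invertible, and their solution is $\tilde J_j=\bar J$. By continuity, whenever $\hat\pi$ is close enough to $\pi$, the matrix is invertible and
\begin{equation}\label{eq:good}
\max_{j\in\Psi}|\tilde J_j-\bar J|\le\delta,\qquad\frac1M\sum_\mu\log\cosh(\theta_*r^\mu)\le\Lambda(\theta_*)+\delta .
\end{equation}
For small $\varepsilon_0$, by \eqref{eq:eps} and Hoeffding's inequality, $\hat\pi$ is this close except with probability $Ce^{-\gamma M}$. Condition on samples $(s_0^\mu,s_\Psi^\mu)_{\mu\le M}$ for which it is. Then $0<\tilde J_j<1$ for $j\in\Psi$, and the $r^\mu$ are fixed numbers with $|r^\mu|\le d+1$.

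Expanding the square and using $\sum_kg_k\tilde J_k=\lambda\|\tilde J\|_1$ gives, for every $J$,
\begin{equation}\label{eq:identity}
F(J)-F(\tilde J)=\frac1{2M}\sum_\mu\Big(\sum_{k\ne0}(J_k-\tilde J_k)s_k^\mu\Big)^2+\sum_{k\ne0}\big(\lambda|J_k|-g_kJ_k\big).
\end{equation}
Suppose that $|g_k|<\lambda$ for all $k\in\bar\Psi$. Then every term on the right is nonnegative. If all terms vanish, then $J$ is supported on $\Psi$, and invertibility forces $J=\tilde J$. So $\tilde J$ is the unique minimizer and selection succeeds.

\medskip\noindent\emph{Step 2: the inactive set.}
It remains to bound the conditional probability that $|g_k|\ge\lambda$ for some $k\in\bar\Psi$. Under the conditioning, $s_k^1,\dots,s_k^M$ are independent signs, and their means $m^\mu$ are within $\varepsilon$ of $a_ks^\mu_{j(k)}$. Take $\varepsilon_0\le\min\{\delta,(1-\kappa)\lambda/(2d+2)\}$.

Suppose first that $|a_k|>\delta$. There are at most $\delta^{-2}\sum_ka_k^2$ such $k$. The conditional mean of $g_k$ is within $(d+1)\varepsilon$ of $a_kg_{j(k)}=a_k\lambda$, so its absolute value is at most $(1+\kappa)\lambda/2$. By Hoeffding's inequality, $|g_k|\ge\lambda$ has probability at most $2e^{-\gamma M}$, after decreasing $\gamma$ if necessary.

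Suppose next that $|a_k|\le\delta$. Then $|m^\mu|\le2\delta$, so for real $u$,
\[
\E e^{us_k^\mu}=\cosh u+m^\mu\sinh u\le e^{2\delta}\cosh u .
\]
Markov's inequality for $e^{\pm M\theta_*g_k}$ and \eqref{eq:good} give
\[
\Prob(|g_k|\ge\lambda)\le2e^{-M\theta_*\lambda}\prod_\mu e^{2\delta}\cosh(\theta_*r^\mu)\le2e^{-(I-3\delta)M}.
\]
Summing over $k$ proves \eqref{eq:finite}.
\end{proof}

\subsection{High-dimensional asymptotic result}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By \eqref{eq:compare}, condition \eqref{eq:MOK} implies $\liminf MI/\log N>1$. Take any $\delta$ so small that $\liminf M(I-3\delta)/\log N>1$. Then the second term of \eqref{eq:finite} tends to zero. By Lemma~\ref{lem:cavity}, the first term tends to zero in probability, and $\Prob(\varepsilon\le\varepsilon_0)\to1$. Since $\delta$ can be arbitrarily small, the assertions about spin $0$ follow. The same bounds hold at every spin, so the expected fraction of spins at which selection fails tends to zero.
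\end{proof}

\section{Discussions}

The proof explains the constant in \eqref{eq:MOK}. A distant spin is selected when its empirical correlation with the residual $r$ exceeds $\lambda$. That correlation has variance about $\Delta/M$, and there are about $N$ candidates. A Gaussian tail would give the threshold $2\Delta\log N/\lambda^2$, which is \eqref{eq:MOK}. For fixed $\lambda$, however, the event is a large deviation of a sum of signs, and its rate is $I$. This rate gives the true threshold.

\begin{theorem}\label{thm:converse}
Assume (P1) or (P2), and let $0<\lambda<t$. If $M\to\infty$ and $\limsup MI/\log N<1$, then with probability tending to one every minimizer of $F$ has a nonzero coordinate in $\bar\Psi$.
\end{theorem}

The proof is in Appendix~\ref{app:converse}. The constant of \cite{MOK21} is therefore sufficient but not exactly sharp. The gap is small, since $I=\lambda^2/(2\Delta)+\mathcal O(\lambda^4)$ as $\lambda\to0$. For the parameters $d=3$, $K_0=0.4$, $\lambda=0.3$ simulated in \cite{MOK21}, we have $c/\lambda^2\approx19.41$ and $1/I\approx19.05$.

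Precision and recall can also be computed from the errors of all $N$ regressions pooled together. Appendix~\ref{app:pooled} shows that these tend to one as well when $M=N^{o(1)}$, which includes the logarithmic regime, provided sparse minimizers are chosen where there are ties.

Two stronger readings of \eqref{eq:MOK} are false, as Appendix~\ref{app:limits} shows. One asks for every neighborhood to be correct simultaneously. The other combines couplings of one sign with the condition $(d-1)t^2<1$, which is how \cite{MOK21} writes the paramagnetic assumption. That condition is the appropriate one for random signs, but a ferromagnet is already ordered when $(d-1)t>1$.

\section{Conclusion}

The typical sample complexity predicted in \cite{MOK21} for $\ell_1$-LinR follows from a count of paths and a conditional Chernoff bound. The same argument identifies the exact threshold $\log N/I$. We have not addressed the numerical predictions of \cite{MOK21} for moderate $M$ and $N$, or its extension to other loss functions. The exact threshold for recovering all neighborhoods at once is also left open.

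\appendix

\section{Sharpness of the threshold}\label{app:converse}

We prove Theorem~\ref{thm:converse} by the second moment method. Note that $M=\mathcal O(\log N)$.

\emph{Nearly independent spins.}
Let $\mathcal A_2$ be the family of vertex sets of $H$ with exactly two vertices outside $\Psi$. If $\partial\Gamma\in\mathcal A_2$, the decomposition of $\Gamma$ has at most one path with no endpoint in $\Psi$. All paths of $H$ together have weight at most $2N/(1-\rho)$. So the count leading to \eqref{eq:paths} gives $\sum_{A\in\mathcal A_2}\E[|Z_A|^p\mid G]\le CNW$. With probability tending to one, therefore,
\[
\sum_{A\in\mathcal A}\avg{s_A}^2\le M,\qquad\sum_{A\in\mathcal A_2}\avg{s_A}^2\le NM .
\]
Call $A$ \emph{large} if $|\avg{s_A}|>M^{-2}$. Discard the at most $M^5$ vertices of $\bar\Psi$ that lie in a large set of $\mathcal A$. Join two of the remaining vertices if they lie in a common large set of $\mathcal A_2$. This graph has at most $NM^5$ edges, so by Tur\'an's theorem it has an independent set $T$ of size $\Omega(N/M^5)=N^{1-o(1)}$.

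For distinct $k,l\in T$, formula \eqref{eq:inversion} shows that $s_k$, $s_l$ and $s_ks_l$ have conditional means $\mathcal O(M^{-2})$. Condition on the samples of $(s_0,s_\Psi)$. The law of $(s_k^\mu,s_l^\mu)_{\mu\le M}$ is then, pointwise, within a factor $(1+\mathcal O(M^{-2}))^M=1+o(1)$ of the uniform law.

\emph{The probability of one false positive.}
Since $\hat\pi\to\pi$ in probability, we may work along samples for which $\hat\pi\to\pi$. Define $\tilde J$, $r^\mu$ and $g_k$ as in Proposition~\ref{prop:finite}. Let $g=\frac1M\sum_\mu r^\mu\zeta^\mu$, where the $\zeta^\mu$ are independent uniform signs, and put $q=\Prob(g>\lambda)$.

We use Cram\'er's change of measure. Fix $\theta>\theta_*$ and give $\zeta^\mu$ the mean $\tanh(\theta r^\mu)$. Under this tilted law, $g\to\Lambda'(\theta)>\lambda$ in probability. The uniform law has density $e^{-M\theta g}\prod_\mu\cosh(\theta r^\mu)$ with respect to the tilted one. Hence
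\[
q\ge\exp\big(-M[\theta\Lambda'(\theta)-\Lambda(\theta)+o(1)]\big).
\]
Letting $\theta\downarrow\theta_*$ gives $q\ge e^{-M(I+o(1))}$, so $|T|q\to\infty$.

\emph{Conclusion.}
Let $S$ be the number of $k\in T$ with $g_k>\lambda$. Then $\E S=(1+o(1))|T|q$ and $\E S(S-1)\le(1+o(1))|T|^2q^2$. By Chebyshev's inequality, $S>0$ with probability tending to one. By \eqref{eq:identity}, $\tilde J$ is the unique minimizer among vectors supported in $\Psi$. If $g_k>\lambda$, the same identity shows that making $J_k$ slightly positive decreases $F$ further. So no minimizer of $F$ is supported in $\Psi$. \qed

\section{Errors pooled over the whole graph}\label{app:pooled}

There is always a minimizer with at most $M$ nonzero coordinates. Indeed, if the active columns of a minimizer are linearly dependent, we can move along the dependence until a coordinate vanishes. Along the way the loss is constant and the penalty is affine, hence constant by minimality.

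\begin{proposition}
Under the hypotheses of Theorem~\ref{thm:main}, suppose that $M=N^{o(1)}$ and that such a minimizer is chosen at each spin. Then the total number of false positives and false negatives, divided by $N$, tends to zero in probability.
\end{proposition}

\begin{proof}
Let $\mathcal E$ be the event that $W\le\log N$ and $Z_\emptyset(G)\ge1/\log N$. It does not depend on the choice of the center spin. Step~1 of Lemma~\ref{lem:cavity} applies to $G$ as well as to $H$, so $\Prob(\mathcal E)\to1$. On $\mathcal E$ we have $Z_\emptyset(H)\ge2^{-d}/\log N$.

By the count of cycles through $0$, there is $b\in(0,1/2)$ such that $\rho^L\le N^{-b}$ except with probability $\mathcal O(N^{-1/2})$. Markov's inequality in \eqref{eq:paths} then gives, for any $\beta>0$,
\[
\Prob\big(\mathcal E,\ \varepsilon>\varepsilon_0\big)\le N^{-b+o(1)},\qquad
\Prob\Big(\mathcal E,\ \sum_ka_k^2>N^\beta\Big)\le N^{-\beta+o(1)} .
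\]
Choose $\delta$ as in the proof of Theorem~\ref{thm:main}, and take $\beta<\gamma/I$. Since $M\ge\log N/I$ for large $N$, Proposition~\ref{prop:finite} shows that, for some $\beta'>0$, the probability that $\mathcal E$ holds and selection fails at a given spin is at most $N^{-\beta'}$. Each such spin contributes at most $M+d$ errors. So the expected number of errors on $\mathcal E$ is at most $N^{1-\beta'}(M+d)=o(N)$.
\end{proof}

\section{Two stronger statements that fail}\label{app:limits}

\subsection{All neighborhoods at once}

\begin{proposition}
Assume (P1) or (P2). There is $\lambda_0<t$ with the following property. If $\lambda_0<\lambda<t$ and $M$ is the least integer satisfying \eqref{eq:MOK}, then with probability tending to one some estimated neighborhood is wrong.
\end{proposition}

\begin{proof}
Since $\Delta<1$, we have $M\le8t^{-2}\log N+1$ whenever $\lambda>t/2$. Fix $K'\in(0,K_0)$ with $32d(K_0-K')<t^2$. Then $e^{-2d(K_0-K')M}\ge N^{-1/2}$ for large $N$. With $h=\sum_{j\in\Psi}s_j$, symmetry among the neighbors gives
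\[
t':=\E_\pi[s_j\tanh(K'h)]=\tfrac1d\E_\pi[h\tanh(K'h)]<\tfrac1d\E_\pi[h\tanh(K_0h)]=t .
\]
Put $\lambda_0=\max\{t',t/2\}$.

Call a spin $i$ \emph{silent} if $|\frac1M\sum_\mu s_i^\mu s_j^\mu|<\lambda$ for each of its neighbors $j$. In that case zero is the unique minimizer among vectors supported in the true neighborhood, so the estimated neighborhood of $i$ is wrong. Let $q_i$ be the probability that $i$ is silent, given the couplings and the samples of its neighbors.

Suppose that the $s_i^\mu$ were redrawn given the neighbors, with $K'$ in place of $K_0$. By Lemma~\ref{lem:cavity} and the law of large numbers, $i$ would be silent with probability tending to one, because $0<t'<\lambda$. The probability $e^{Ks_ih}/(2\cosh Kh)$ of one draw has logarithmic derivative in $K$ bounded by $2d$ in absolute value. Hence $q_i\ge\frac12e^{-2d(K_0-K')M}\ge\frac12N^{-1/2}$ with probability tending to one. By Markov's inequality, this bound holds for all but a vanishing fraction of the spins.

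Take an independent set $T$ of $G$ with $|T|\ge N/(d+1)$. Given the couplings and the samples of the spins outside $T$, the spins of $T$ are silent independently, with probabilities $q_i$. Since $\sum_{i\in T}q_i\to\infty$ in probability, one of them is silent with probability tending to one.
\end{proof}

\subsection{The ordered ferromagnet}

The next argument follows the one that Bento and Montanari \cite{BM} use for logistic regression.

\begin{proposition}
Let all signs be positive and let $(d-1)t>1$. For every sufficiently small $\lambda>0$ and any $M\to\infty$, selection fails at spin $0$ with probability tending to one.
\end{proposition}

\begin{proof}
We quote \cite[Theorem~2.4(I)]{MMS}. If $d$-regular graphs converge locally to the $d$-regular tree and $(d-1)t>1$, then the law of the spins in a ball of fixed radius around a uniform vertex converges in probability to that of $\frac12(\nu_++\nu_-)$. Here $\nu_\pm$ are the Gibbs measures on the tree with plus and minus boundary conditions. This applies to RR graphs, and to spin $0$ by symmetry.

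Under $\nu_+$, the spins along a path form a stationary Markov chain with mean $m\in(0,1)$ and $\E[s_v\mid s_u]=\tanh(h+K_0s_u)$, where $h$ is the positive fixed point of $f(h)=(d-1)\operatorname{artanh}(t\tanh h)$ \cite[Ch.~12]{Geo}. So two spins at distance $n$ have limiting correlation
\[
c_n=m^2+(1-m^2)\vartheta^n,\qquad
\vartheta=\frac{\tanh(h+K_0)-\tanh(h-K_0)}2=\frac{f'(h)}{d-1}.
\]
Since $f$ is increasing and strictly concave on $(0,\infty)$, we have $0<(d-1)\vartheta<1$.

If selection succeeds, optimality forces $\hat J=\tilde J$ and $|g_k|\le\lambda$ for all $k$. By the law of large numbers, $\tilde J_j\to J_\infty=(c_1-\lambda)/(1+(d-1)c_2)$. For a vertex $k$ at fixed distance $n\geq2$ from $0$, likewise, $g_k\to c_n-J_\infty(c_{n-1}+(d-1)c_{n+1})$. As $n\to\infty$, this limit tends to
\[
m^2(1-dJ_\infty)=m^2\,\frac{(1-m^2)(1-\vartheta)(1-(d-1)\vartheta)+d\lambda}{1+(d-1)c_2},
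\]
which exceeds $\lambda$ when $\lambda$ is small. So for a suitable fixed $n$ we have $g_k>\lambda$ with probability tending to one, and selection fails.
\end{proof}

\end{document}
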